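# AN EXACT AUGMENTED LAGRANGIAN FOR POSSIBLY INFEASIBLE QUADRATIC CONSTRAINTS WITH ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth augmented Lagrangian function and a trust region method are proposed for nonconvex problems that may be infeasible. The aim is to minimize the objective over the points of locally least constraint violation. The analysis requires the violation to be a Morse–Bott function. We prove that this holds for every system of quadratic constraints whose right-hand side avoids an algebraic hypersurface. No other data are perturbed.

For such right-hand sides and every smooth objective, if the iterates are bounded, then the penalty parameter is eventually constant and the multipliers are bounded. If the objective is also quadratic then, for almost every right-hand side, bounded iterates converge Q-quadratically to a local least-violation solution. This solution need not be feasible or isolated, and need not have Lagrange multipliers. Quadratic inequality and semidefinite constraints are covered as well. For cubic constraints, exactness can fail on an open set of right-hand sides.

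*Mathematics subject classification:* 90C30, 90C20, 90C31, 65K05

*Key words:* Augmented Lagrangian function; Least constraint violation; Bounded penalty parameter; Morse–Bott function; Quadratic convergence.

## 1. Introduction

The augmented Lagrangian (AL) method of Hestenes [17] and Powell [22] was designed to solve constrained problems with a finite penalty parameter. Inconsistent constraints put this advantage at risk. Kou, Chen, Dai and Han [20] illustrated how the usual update then increases the parameter indefinitely. They proposed a trust region method with a bi-object strategy, intended to prevent this. Their convergence theorems do not bound the penalty parameter, however. At an infeasible limit they give stationarity of the violation and no information on the objective.

Dai and Zhang [10] later studied the natural goal in this situation, which is to minimize the objective over the points of least violation. The classical AL function cannot in general reach this goal with bounded parameters. Consider the following variant of the example in [20]:

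$$\min\ (x_1-1)^2+x_2\qquad\text{s.t.}\quad x_2^2=b,\qquad\text{where } b<0. \tag{1.1}$$

The violation is least on the line $x_2=0$, and the best point of this line is $x^*=(1,0)^T$. The derivative of the AL function with respect to $x_2$ is

$$1-2x_2\bigl(\lambda-\sigma(x_2^2-b)\bigr).$$

Hence $|\lambda_k|+\sigma_k\to\infty$ along every sequence of approximate stationary points that converges to $x^*$. This happens for all $b<0$, whatever the updating rules.

The known results reflect this obstruction. For convex problems, the AL method approaches the closest feasible problem under suitable conditions, while its multipliers diverge [1, 8, 11]. For nonconvex problems, least-violation solutions have been obtained from global subproblem solutions and an unbounded penalty [3]. Fast infeasibility detection [7] drives the weight of the objective to zero and assumes an isolated minimizer of the violation. Smooth exact penalty methods [14, 15, 16], and recent results on fixed penalties or bounded multipliers [19, 21], concern feasible KKT points.

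In this paper we remove the obstruction for quadratic constraints $q(x)=b$ with almost every $b$. The map $q$ is arbitrary, so the constraints may be nonconvex, redundant or inconsistent. The main result is Theorem 5.2, which rests on two ingredients.

The first is an AL function whose multiplier is computed from the Hessian of the violation. It is smooth everywhere. If the violation is a Morse–Bott function, it is exact on compact sets for a finite penalty parameter, at feasible and infeasible points alike. We minimize it by single-ball trust region steps and find the parameter automatically.

The second is a theorem of Sard type (Theorem 5.1). For almost every $b$, a given quadratic function is Morse–Bott on $q^{-1}(b)$, a second one is Morse–Bott on the critical set of the first, and so on. The usual genericity theorems obtain constraint qualifications by perturbing $b$ [5, 24], and second order conditions by also adding a linear term to the function being minimized [13, 24]. The latter step is not available here. A generic linear term added to the violation isolates its minimizers and leaves nothing for the objective to decide. To our knowledge, it has not been observed that quadratic data make this step unnecessary.

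Several ideas come from earlier work. Multiplier functions are due to Fletcher [14], and tests that limit penalty growth to Glad and Polak [15]. The construction closest to ours is that of Hu, Xiao, Liu and Toh [18], who insert a Newton step into the objective of a bilevel problem with a strongly convex lower level. Our first order condition appears in bilevel optimization in [26]. Perturbing a Morse–Bott function by a function on its critical set is standard in topology [2]. The local analysis follows Ueda and Yamashita [25] and Rebjock and Boumal [23].

Section 2 presents the algorithm, and Section 3 shows that it is well defined. Section 4 proves exactness and convergence under Morse–Bott conditions. Section 5 establishes these conditions for quadratic data. The examples in Section 6 show the limits of the results.

## 2. The Algorithm

We study the problem

$$\min\ f(x)\qquad\text{s.t.}\quad c(x)=0, \tag{2.1}$$

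where $f:R^n\to R$ and $c:R^n\to R^m$ are smooth, that is, of class $C^\infty$. Write $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$, and let

$$v=\tfrac12\|c\|^2,\qquad p=\nabla v=Ac,\qquad H=\nabla^2v=AA^T+\sum_{i=1}^m c_i\nabla^2c_i,\qquad S=\{x: p(x)=0\}.$$

We call $x^*$ a *local least-violation solution*, or briefly a *local solution*, if for all $x$ near $x^*$,

$$v(x)\ge v(x^*),\qquad\text{and}\qquad f(x)\ge f(x^*)\ \text{ whenever } v(x)=v(x^*). \tag{2.2}$$

When $v(x^*)=0$, this is the usual notion of a local minimizer of (2.1).

Suppose that $S$ is a manifold with tangent space $\ker H$. Then the first order condition for $f$ on $S$ is $g=H\mu$ for some $\mu\in R^n$. This equation is solvable at the solution of (1.1), although $g=A\lambda$ is not. We therefore estimate $\mu$ first.

Fix a smooth function $\psi:R\to[0,1]$ that equals $1$ near $0$ and vanishes for $|t|\ge1$. Let $h(t)=(1-\psi(t))/t$, with $h(0)=0$. For $\sigma\ge1$ we always write

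$$\tau=\sigma^{-1/5}.$$

Scalar functions act on symmetric matrices through their eigenvalues. Define

$$\mu_\sigma(x)=\tau^{-1}h\bigl(H(x)/\tau\bigr)g(x),\qquad \lambda_\sigma(x)=A(x)^T\mu_\sigma(x), \tag{2.3}$$

$$L_\sigma=f-\lambda_\sigma^Tc=f-\mu_\sigma^Tp,\qquad \Phi_\sigma=L_\sigma+\sigma v. \tag{2.4}$$

These functions are smooth (Lemma 3.2). Since $H\mu_\sigma=g-\psi(H/\tau)g$, we have

$$\nabla\Phi_\sigma=\psi(H/\tau)\,g+\bigl(\sigma I-D\mu_\sigma^T\bigr)p, \tag{2.5}$$

where $D\mu_\sigma$ is the Jacobian of $\mu_\sigma$.

To choose $\sigma$, we compare criticality measures for $\Phi_\sigma$ and for $v$. Let

$$\gamma_\sigma(x)=\|\nabla\Phi_\sigma(x)\|,\qquad \nu_\sigma(x)=\max\{0,-\lambda_{\min}(\nabla^2\Phi_\sigma(x))\},$$

$$\omega_\sigma(x)=\|p(x)\|+\max\{|t|:\ t\text{ is an eigenvalue of }H(x),\ t<2\tau\},$$

where an empty maximum is zero. We require

$$\omega_\sigma(x)\le\gamma_\sigma(x)+\nu_\sigma(x), \tag{2.6}$$

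$$\|\nabla^2L_\sigma(x)\|\le\sigma\tau. \tag{2.7}$$

**Algorithm 2.1.**

*Initialization.* Choose $x_0\in R^n$, $\sigma\ge1$, $\bar\Delta>0$ and $\eta\in(0,1)$. Set $k:=0$.

*Step 1.* While (2.6) or (2.7) fails at $x_k$, set $\sigma:=10\sigma$. Then put $\sigma_k=\sigma$, $\gamma_k=\gamma_\sigma(x_k)$ and $\nu_k=\nu_\sigma(x_k)$.

*Step 2.* If $\gamma_k+\nu_k=0$, stop. Otherwise set

$$B_k=\nabla^2\Phi_\sigma(x_k)+\theta_kI,\qquad \theta_k=\begin{cases}\gamma_k+2\nu_k,&\nu_k^2\le\gamma_k,\\ 0,&\nu_k^2>\gamma_k.\end{cases}$$

*Step 3.* For $\Delta=\bar\Delta,\bar\Delta/2,\bar\Delta/4,\dots$, compute a global solution $d$ of

$$\min\ m_k(d)=\nabla\Phi_\sigma(x_k)^Td+\tfrac12d^TB_kd\qquad\text{s.t.}\quad\|d\|\le\Delta, \tag{2.8}$$

until

$$ared_k(d):=\Phi_\sigma(x_k)-\Phi_\sigma(x_k+d)\ \ge\ \eta\,pred_k(d),\qquad\text{where } pred_k(d):=-m_k(d).$$

*Step 4.* Set $x_{k+1}=x_k+d$ and $k:=k+1$. Go to Step 1.

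If the algorithm stops, we regard its sequences as constant from then on.

**Remark 2.1.** At a feasible point where the positive eigenvalues of $AA^T$ are at least $\tau$, the vector $\lambda_\sigma=A^+g$ is the least squares multiplier used in [14, 20]. Conditions (2.6) and (2.7) take the place of the steering conditions of [20]. Unlike that method, Algorithm 2.1 uses a merit function and never decreases $\sigma$.

**Remark 2.2.** The algorithm needs no knowledge of the rank of $H$ or of the least value of $v$. In general, $\nabla^2\Phi_\sigma$ involves third derivatives of $f$ and fourth derivatives of $c$. For quadratic data, all derivatives of $f$ and $c$ beyond the second vanish.

## 3. Well Definedness

A smooth function on a manifold is *Morse–Bott at* a critical point $\bar x$ if, near $\bar x$, its critical set is a submanifold whose tangent space at $\bar x$ is the null space of the Hessian. It is *Morse–Bott* if this holds at every critical point. Different components of a manifold may have different dimensions.

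**Assumption A**

A1. The functions $f$ and $c$ are smooth.

A2. The function $v$ is Morse–Bott.

A3. The sequence $\{x_k\}$ is bounded.

Boundedness of the iterates is also assumed in [20]. Remark 4.1 gives a way to enforce it. Below, $C$ and $\kappa$ denote positive constants that may change from line to line. The first lemma is standard; compare [23].

**Lemma 3.1.** *Let $\varphi$ be smooth near $\bar x\in R^n$. Suppose that a submanifold $N$ through $\bar x$ consists of critical points of $\varphi$, and that $T_{\bar x}N=\ker\nabla^2\varphi(\bar x)$. Then the following statements hold near $\bar x$.*

*(a) For $y\in N$ we have $T_yN=\ker\nabla^2\varphi(y)$, and the nonzero eigenvalues of $\nabla^2\varphi(y)$ are bounded away from zero.*

*(b) $\|\nabla\varphi(x)\|\ge\kappa\operatorname{dist}(x,N)$. In particular, $N$ is the whole critical set and $\varphi$ is Morse–Bott at $\bar x$.*

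*(c) If $\nabla^2\varphi(\bar x)\succeq0$, then $\nabla^2\varphi\succeq0$ on $N$ and $\varphi(x)\ge\varphi(\bar x)+\kappa\operatorname{dist}(x,N)^2$.*

*Proof.* Differentiating $\nabla\varphi=0$ along $N$ gives $T_yN\subseteq\ker\nabla^2\varphi(y)$. The remaining $n-\dim N$ eigenvalues are close to the nonzero eigenvalues at $\bar x$. This proves (a) and the first assertion of (c).

Let $y$ be the point of $N$ nearest to $x$. Then $x-y\perp T_yN$ and $\varphi(y)=\varphi(\bar x)$. The two inequalities follow from (a) and the Taylor expansions of $\nabla\varphi$ and $\varphi$ at $y$. □

**Lemma 3.2.** *Under A1, the function $\mu_\sigma$ is smooth. On each bounded set there is a constant $C$, independent of $\sigma\ge1$, such that*

$$|L_\sigma|\le C\tau^{-1},\qquad\|D\mu_\sigma\|\le C\tau^{-2},\qquad\|\nabla^2L_\sigma\|\le C\tau^{-3}. \tag{3.1}$$

*Proof.* Write $h(t)=t/(1+t^2)+h_1(t)$. For symmetric $X$, the first term gives the real part of $(X-iI)^{-1}$, which has bounded derivatives of every order.

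The function $h_1$ is smooth and equals $1/(t+t^3)$ for $|t|\ge1$. Thus $h_1$ and all its derivatives are integrable, and

$$h_1(X)=\int\hat h_1(s)\,e^{isX}\,ds,$$

where $\hat h_1$ decays faster than any power. By Duhamel's formula, the $j$-th derivative of $X\mapsto e^{isX}$ has norm at most $|s|^j$.

Hence $X\mapsto h(X)$ is smooth and bounded, with bounded derivatives. The chain rule gives $\|D^j\mu_\sigma\|\le C\tau^{-1-j}$ for $j=0,1,2$, and (3.1) follows. □

**Lemma 3.3.** *Let A1 and A2 hold and let $\Omega$ be compact. There is $\bar\sigma$ such that (2.6) and (2.7) hold for all $x\in\Omega$ and all $\sigma\ge\bar\sigma$.*

*Proof.* Since $\sigma\tau=\tau^{-4}$, condition (2.7) follows from (3.1) for large $\sigma$.

By compactness, it suffices to prove (2.6) for large $\sigma$ on a fixed neighborhood of each $\bar x\in\Omega$. The constants below do not depend on $\sigma$. Note that $\omega_\sigma\le\|p\|+\|H\|\le C$. There are three cases.

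(1) $p(\bar x)\ne0$. By (2.5) and (3.1), $\gamma_\sigma\ge\kappa\sigma-C\tau^{-2}$ near $\bar x$. This tends to infinity with $\sigma$.

(2) $H(\bar x)$ has a negative eigenvalue. Then $\nu_\sigma\ge\kappa\sigma-C\tau^{-3}$ near $\bar x$, which also tends to infinity.

(3) $p(\bar x)=0$ and $H(\bar x)\succeq0$. For $x$ near $\bar x$, let $y$ be the nearest point of $S$ and put $\delta=\|x-y\|$. Lemma 3.1 gives $\delta\le C\|p(x)\|$. It also gives $a>0$ such that every eigenvalue of $H(y)$ is zero or at least $2a$.

Since $\|H(x)-H(y)\|\le C\delta$, we may shrink the neighborhood so that every eigenvalue of $H(x)$ is at least $a$ or has modulus at most $C\delta$. If $2\tau\le a$, it follows that

$$\omega_\sigma(x)\le C\|p(x)\|,\qquad \bigl\|\psi(H(x)/\tau)H(x)\bigr\|\le C\delta. \tag{3.2}$$

From $p(y)=0$ we get $p(x)=H(x)(x-y)+O(\delta^2)$. Therefore

$$\bigl\|\psi(H(x)/\tau)\,p(x)\bigr\|\le C\delta^2\le C\|p(x)\|^2.$$

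Taking the inner product of (2.5) with $p(x)$ now yields

$$p(x)^T\nabla\Phi_\sigma(x)\ge(\sigma-C\tau^{-2}-C)\|p(x)\|^2.$$

For large $\sigma$ this gives $\gamma_\sigma(x)\ge\frac12\sigma\|p(x)\|$. Together with (3.2), it proves (2.6). □

**Lemma 3.4.** *Under A1 and A2, Steps 1 and 3 are finite. Moreover, for each fixed $\sigma$, compact set $\Omega$ and $\epsilon>0$, there is $\epsilon'>0$ with the following property. Every iteration with $\sigma_k=\sigma$, $x_k\in\Omega$ and $\gamma_k+\nu_k\ge\epsilon$ decreases $\Phi_\sigma$ by at least $\epsilon'$.*

*Proof.* Step 1 is finite by Lemma 3.3 with $\Omega=\{x_k\}$.

Let $\gamma_k+\nu_k\ge\epsilon$. We use the standard decrease estimates for (2.8); see [9, Chapter 6]. If $\nu_k^2\le\gamma_k$, then $\gamma_k+\sqrt{\gamma_k}\ge\epsilon$ and

$$pred_k(d)\ge\tfrac12\gamma_k\min\{\Delta,\ \gamma_k/(1+\|B_k\|)\}.$$

Otherwise $\nu_k^2+\nu_k\ge\epsilon$ and $\theta_k=0$, so that $pred_k(d)\ge\frac12\nu_k\Delta^2$. In both cases, $pred_k(d)\ge\kappa\Delta^2$ for all $\Delta\le\bar\Delta$, where $\kappa$ does not depend on $k$.

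Since $\theta_k\ge0$, Taylor's theorem gives

$$ared_k(d)\ge pred_k(d)-C\|d\|^3. \tag{3.3}$$

The step is therefore accepted whenever $C\Delta\le(1-\eta)\kappa$. The accepted radius is bounded below, and hence so is the decrease. □

## 4. Global Convergence

We first describe $\Phi_\sigma$ near the points that conditions (2.6) and (2.7) select. We write $f|_S$ for the restriction of $f$ to $S$.

**Lemma 4.1.** *Let A1 and A2 hold and let $\bar x\in S$. Suppose that (2.7) holds at $\bar x$ and that every eigenvalue of $H(\bar x)$ is zero or at least $2\tau$.*

*(a) The point $\bar x$ is a local minimizer of $v$. On $S$ near $\bar x$,*

$$\Phi_\sigma=f+\sigma v(\bar x),\qquad\nabla\Phi_\sigma=Pg, \tag{4.1}$$

*where $P$ is the orthogonal projector onto the tangent space of $S$.*

*(b) The point $\bar x$ is a local minimizer of $\Phi_\sigma$ if and only if it is a local solution.*

*(c) If $\bar x$ is a critical point of $f|_S$ at which $f|_S$ is Morse–Bott, then $\Phi_\sigma$ is Morse–Bott at $\bar x$.*

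*Proof.* By Lemma 3.1, $v(x)\ge v(\bar x)$ near $\bar x$, with equality exactly on $S$. At nearby points of $S$, the eigenvalues of $H$ are zero or greater than $\tau$. Thus $\psi(H/\tau)=P$ there, and (4.1) follows from (2.4) and (2.5). This proves (a).

Let $T=T_{\bar x}S$. For $w\perp T$, condition (2.7) gives

$$w^T\nabla^2\Phi_\sigma(\bar x)w\ge(2\sigma\tau-\sigma\tau)\|w\|^2=\sigma\tau\|w\|^2. \tag{4.2}$$

Let $x$ be near $\bar x$ and let $y$ be its nearest point in $S$. By (4.1), $\nabla\Phi_\sigma(y)^T(x-y)=0$. By (4.2), continuity and Taylor's theorem, $\Phi_\sigma(x)\ge\Phi_\sigma(y)$. Hence $\bar x$ minimizes $\Phi_\sigma$ locally if and only if it minimizes $f|_S$ locally. This proves (b).

Suppose now that $(Pg)(\bar x)=0$. Differentiating the identity $\nabla\Phi_\sigma=P\nabla\Phi_\sigma$ along $S$ at $\bar x$ shows that $\nabla^2\Phi_\sigma(\bar x)$ maps $T$ into $T$. This matrix is therefore block diagonal with respect to $T\oplus T^\perp$. Its first block is the Hessian of $f|_S$, and its second block is positive definite by (4.2).

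Its null space is thus the tangent space of the critical manifold of $f|_S$. By (4.1), that manifold consists of critical points of $\Phi_\sigma$. Lemma 3.1 gives (c). □

**Theorem 4.1.** *Let A1 and A2 hold and let $\Omega$ be compact. For all sufficiently large $\sigma$, a point of $\Omega$ is a local minimizer of $\Phi_\sigma$ on $R^n$ if and only if it is a local solution.*

*Suppose also that $S^*=\operatorname{argmin}v$ is nonempty and lies in the interior of $\Omega$. Then, for all sufficiently large $\sigma$, the minimizers of $\Phi_\sigma$ over $\Omega$ are exactly the minimizers of $f$ over $S^*$.*

*Proof.* By Lemma 3.1, the positive eigenvalues of $H$ are bounded away from zero on the compact set $S\cap\Omega$. Take $\sigma\ge\bar\sigma$ so large that they are at least $2\tau$. Then Lemma 4.1 applies at every local solution in $\Omega$. It also applies at every local minimizer of $\Phi_\sigma$ in $\Omega$, because (2.6) forces $\omega_\sigma=0$ there. This proves the first assertion.

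By Lemma 3.1, $S^*$ has an open neighborhood $U\subseteq\Omega$ with $S\cap U=S^*$. By (3.1), $\Phi_\sigma/\sigma\to v$ uniformly on $\Omega$. For large $\sigma$, the minimizers of $\Phi_\sigma$ over $\Omega$ therefore lie in $U$. By the first assertion they lie in $S^*$, where $\Phi_\sigma-f$ is constant. □

**Theorem 4.2.** *Under Assumption A, the sequence $\{\sigma_k\}$ is eventually constant, and the multipliers $\mu_{\sigma_k}(x_k)$ and $\lambda_{\sigma_k}(x_k)$ are bounded. Every limit point of $\{x_k\}$ is a local minimizer of $v$. It is also a critical point of $f|_S$ at which the Hessian of $f|_S$ is positive semidefinite.*

*Proof.* Apply Lemma 3.3 to a compact set containing the iterates. It shows that the penalty parameter is increased only finitely often. Let $\sigma$ be its final value. The multipliers are then bounded by continuity.

The values $\Phi_\sigma(x_k)$ are eventually nonincreasing and are bounded below. Hence $\gamma_k+\nu_k\to0$ by Lemma 3.4, and $\omega_\sigma(x_k)\to0$ by (2.6).

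Let $x^*$ be a limit point. Then $p(x^*)=0$, condition (2.7) holds at $x^*$, and

$$\nabla\Phi_\sigma(x^*)=0,\qquad\nabla^2\Phi_\sigma(x^*)\succeq0. \tag{4.3}$$

A nonzero eigenvalue $t<2\tau$ of $H(x^*)$ would give $\omega_\sigma(x_k)\ge|t|/2$ along a subsequence, which is impossible. So Lemma 4.1 applies at $x^*$. The conclusions follow from part (a) of that lemma and (4.3). □

**Theorem 4.3.** *Let Assumption A hold and let $f|_S$ be Morse–Bott. Then $\{x_k\}$ converges to a local solution $x^*$, and*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2\qquad\text{for all large }k.$$

*Proof.* Let $\sigma$ and $x^*$ be as in the preceding proof, and write $\Phi=\Phi_\sigma$. By Lemma 4.1(c), $\Phi$ is Morse–Bott at $x^*$. By (4.3) and Lemma 3.1(c), $x^*$ is a local minimizer of $\Phi$. It is thus a local solution by Lemma 4.1(b). If the algorithm stops, nothing remains to be proved.

Let $N$ be the critical manifold of $\Phi$ near $x^*$. Consider a late iterate $x_k$ close to $x^*$. Let $y_k$ be its nearest point in $N$, and put $\delta_k=\|x_k-y_k\|$. By Lemma 3.1,

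$$\kappa\delta_k\le\gamma_k\le C\delta_k,\qquad\nu_k\le C\delta_k.$$

Thus $\delta_k>0$ and $\nu_k^2\le\gamma_k$. Consequently

$$\theta_k=\gamma_k+2\nu_k\le C\delta_k,\qquad B_k\succeq(\gamma_k+\nu_k)I,\qquad\|B_k^{-1}\nabla^2\Phi(x_k)\|\le1.$$

Since $\nabla\Phi(x_k)=\nabla^2\Phi(x_k)(x_k-y_k)+O(\delta_k^2)$, the step $d=-B_k^{-1}\nabla\Phi(x_k)$ satisfies

$$\|d\|\le\delta_k+C\delta_k^2/\gamma_k\le C\delta_k.$$

It is therefore the unique solution of (2.8) for $\Delta=\bar\Delta$. Its predicted reduction is at least $\gamma_k^2/(2\|B_k\|)\ge\kappa\delta_k^2$, so it is accepted by (3.3). Moreover,

$$\|\nabla\Phi(x_k+d)\|\le\theta_k\|d\|+C\|d\|^2\le C\delta_k^2.$$

We have shown that, in a fixed neighborhood of $x^*$,

$$\|x_{k+1}-x_k\|\le C\delta_k,\qquad\delta_{k+1}\le C\delta_k^2.$$

Once an iterate is close enough to $x^*$, induction shows that all later iterates stay in this neighborhood and that $\delta_{k+1}\le\delta_k/2$. The sequence then converges, necessarily to $x^*$, and $\delta_k\le\|x_k-x^*\|\le2C\delta_k$. The quadratic estimate follows. □

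**Remark 4.1.** If the set $\{x:v(x)\le v(x_0)+1\}$ is bounded, A3 can be enforced. Multiply $\sigma$ by $10$ also when an iterate leaves this set, and restart from $x_0$ after every increase of $\sigma$. All iterates then lie within distance $\bar\Delta$ of the set.

Within each run, $\Phi_\sigma(x_k)\le\Phi_\sigma(x_0)$, so (3.1) gives $v(x_k)\le v(x_0)+C\tau^4$. Together with Lemma 3.3, this shows that there are finitely many restarts. Theorems 4.2 and 4.3 apply to the last run.

## 5. Quadratic Constraints

We now show that the Morse–Bott conditions come from the quadratic structure. By *quadratic* we mean polynomial of degree at most two.

We use the following facts on semialgebraic sets; see [4, Chapter 2] and [12, Chapter 4].

- A set defined by a first order formula with polynomial relations is semialgebraic.
- A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds.
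- Projections do not increase dimension. A semialgebraic family with base of dimension at most $i$ and fibers of dimension at most $j$ has dimension at most $i+j$.
- A semialgebraic subset of $R^m$ has measure zero exactly when its dimension is less than $m$. It then lies in an *algebraic hypersurface*, meaning the zero set of a nonzero polynomial.

Let $q:R^n\to R^m$ be quadratic. For a nonempty affine subspace $E\subseteq R^n$, let $Y(E)$ be the affine hull of $q(E)$. Let $D(E)$ be the linear space parallel to $Y(E)$, and put $\rho(E)=\dim Y(E)$.

**Lemma 5.1.** *Let $\varphi$ be quadratic. For $\lambda\in D(E)$, let $E_\lambda$ be the critical set of $\varphi-\lambda^Tq$ on $E$, which is empty or an affine subspace.*

*(a) For each integer $r$, the set $\{\lambda\in D(E):E_\lambda\ne\emptyset,\ \rho(E_\lambda)=r\}$ is empty or has dimension at most $\rho(E)-r$.*

*(b) Almost every $b\in Y(E)$ has the following properties. It is a regular value of $q:E\to Y(E)$. The function $\varphi$ is Morse–Bott on $E\cap q^{-1}(b)$. Near each critical point, its critical set coincides with $E_\lambda\cap q^{-1}(b)$ for some $\lambda\in D(E)$.*

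*Proof.* If $\rho(E)=0$, then $q$ is constant on $E$. In that case (a) is trivial, and (b) holds at the single point of $Y(E)$ because quadratic functions on affine spaces are Morse–Bott. Otherwise, after choosing coordinates, we may assume that $E=R^n$ and $Y(E)=R^m$.

Write $A=(\nabla q_1,\dots,\nabla q_m)$ and

$$\nabla\varphi(x)-A(x)\lambda=G(\lambda)x+\ell(\lambda),$$

where $G(\lambda)$ is symmetric. Partition $\{\lambda:E_\lambda\ne\emptyset\}$ into finitely many smooth semialgebraic manifolds $\Lambda$ on which the rank of $G$ is constant. On each of them the pseudoinverse $G^+$ is smooth, and $E_\lambda=-G^+\ell+\ker G$. Hence

$$Z_\Lambda=\{(x,\lambda):\lambda\in\Lambda,\ x\in E_\lambda\}$$

is a smooth affine bundle over $\Lambda$. Through each of its points passes a smooth section $\lambda\mapsto x(\lambda)$.

(a) The function $\varphi-\lambda^Tq$ has a constant value $\beta(\lambda)$ on $E_\lambda$. Differentiating along a section through $(x,\lambda)$ gives

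$$d\beta(\lambda)[\xi]=-\xi^Tq(x)\qquad\text{for all }\xi\in T_\lambda\Lambda,\ x\in E_\lambda.$$

The left side does not depend on $x$. Thus $\rho(E_\lambda)\le m-\dim\Lambda$ for $\lambda\in\Lambda$, which proves (a).

(b) By Sard's theorem, almost every $b$ is a regular value of $q$ and of all the maps

$$Q_\Lambda:Z_\Lambda\to R^m,\qquad Q_\Lambda(x,\lambda)=q(x).$$

Fix such a $b$. Let $x$ be a critical point of $\varphi$ on $q^{-1}(b)$, with multiplier $\lambda\in\Lambda$. Write $G=G(\lambda)$ and $A=A(x)$. The Hessian of the restriction of $\varphi$ has null space

$$W=\{w':\ A^Tw'=0,\ Gw'=A\xi'\text{ for some }\xi'\}.$$

Let $(w',\xi')$ be such a pair. Every tangent vector $(w,\xi)$ of $Z_\Lambda$ at $(x,\lambda)$ satisfies $Gw=A\xi$. By the symmetry of $G$,

$$(\xi')^TA^Tw=w^TGw'=\xi^TA^Tw'=0. \tag{5.1}$$

Since $b$ is a regular value of $Q_\Lambda$, the vectors $A^Tw$ fill $R^m$. Hence $\xi'=0$, and

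$$W=\ker G\cap\ker A^T. \tag{5.2}$$

Consider the manifold $F=Q_\Lambda^{-1}(b)$. Its tangent vectors $(w,\xi)$ satisfy $A^Tw=0$ and $Gw=A\xi$. So $w\in W$, and $\xi=0$ by the preceding argument.

Conversely, let $w\in W$. By (5.2), $Gw=0$. Because the data are quadratic, the whole line $(x+tw,\lambda)$ lies in $Z_\Lambda$. Since also $A^Tw=0$, the vector $(w,0)$ is tangent to $F$. Therefore

$$T_{(x,\lambda)}F=W\times\{0\}.$$

The same argument applies at every point of $F$, so $\lambda$ is locally constant on $F$. Near $(x,\lambda)$ we thus have $F=N\times\{\lambda\}$, where $N$ is a manifold of critical points with $T_xN=W$.

By Lemma 3.1, applied in a chart of $q^{-1}(b)$, the manifold $N$ is the whole critical set near $x$, and the Morse–Bott condition holds. Finally, $E_\lambda\cap q^{-1}(b)$ contains $N$ and consists of critical points, so it also equals $N$ near $x$. □

**Theorem 5.1.** *Let $q:R^n\to R^m$ and $f_1,\dots,f_J$ be quadratic. There is an algebraic hypersurface $\Sigma\subset R^m$ such that, for every $b\notin\Sigma$, the sets*

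$$S_0=q^{-1}(b),\qquad S_j=\{\text{critical points of }f_j\text{ on }S_{j-1}\}\quad(j=1,\dots,J)$$

*are manifolds, possibly empty, and each $f_j$ is Morse–Bott on $S_{j-1}$.*

*Proof.* We construct semialgebraic families of nonempty affine subspaces $E(\alpha)$, indexed by $\alpha\in\mathcal P_j$. Let $\mathcal P_0$ be a single point, with $E(\alpha)=R^n$. Let $\mathcal P_j$ consist of the pairs $(\alpha,\lambda)$ with $\alpha\in\mathcal P_{j-1}$ and $\lambda\in D(E(\alpha))$ for which $f_j-\lambda^Tq$ has a critical point on $E(\alpha)$. Define $E(\alpha,\lambda)$ to be this critical set.

We claim that

$$\dim\{\alpha\in\mathcal P_j:\rho(E(\alpha))=r\}\le m-r\qquad(0\le r\le m). \tag{5.3}$$

This is clear for $j=0$. Assume it for $j-1$, and let $s\ge r$. By Lemma 5.1(a), the pairs with $\rho(E(\alpha))=s$ and $\rho(E(\alpha,\lambda))=r$ form a set of dimension at most $(m-s)+(s-r)$. Taking the union over $s$ proves (5.3).

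Let $\mathcal B_j$ be the set of pairs $(\alpha,b)$, with $\alpha\in\mathcal P_{j-1}$ and $b\in Y(E(\alpha))$, for which a property in Lemma 5.1(b) fails for $E(\alpha)$ and $f_j$.

These properties can be written as first order formulas. For the Morse–Bott property, note that by the implicit function theorem the critical set lies, near a critical point $x$, in a manifold whose tangent space at $x$ is the null space $W$ of the Hessian. The property therefore holds at $x$ exactly when the orthogonal projection onto $W$ maps every neighborhood of $x$ in the critical set onto a neighborhood of the image of $x$. Thus $\mathcal B_j$ is semialgebraic.

By Lemma 5.1(b), the fiber of $\mathcal B_j$ over $\alpha$ is empty or has dimension at most $\rho(E(\alpha))-1$. With (5.3), this gives $\dim\mathcal B_j\le m-1$. Let $\Sigma$ be an algebraic hypersurface containing the projections of $\mathcal B_1,\dots,\mathcal B_J$ to the $b$-space.

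Let $b\notin\Sigma$. We show by induction that, near each of its points, $S_j$ coincides with $E(\alpha)\cap q^{-1}(b)$ for some $\alpha\in\mathcal P_j$. This is trivial for $j=0$. If it holds for $j-1$, then $(\alpha,b)\notin\mathcal B_j$ for the corresponding $\alpha$. The properties in Lemma 5.1(b) then show that $S_{j-1}$ is a manifold, that $f_j$ is Morse–Bott on it, and that $S_j$ has the stated form. □

**Remark 5.1.** The case $J=1$ is of independent interest. Together with Lemma 3.1, it shows that the second order necessary conditions are sufficient for local optimality in every equality constrained problem with quadratic data and almost every right-hand side. The minimizers need not be isolated.

We can now prove the main result.

**Theorem 5.2.** *Let $c(x)=q(x)-b$, where $q:R^n\to R^m$ is any quadratic map.*

*(a) There is an algebraic hypersurface $\Sigma_1$, depending only on $q$, such that $v$ is Morse–Bott for every $b\notin\Sigma_1$. For these $b$ and every smooth $f$, the function $\Phi_\sigma$ is exact in the sense of Theorem 4.1. If the iterates of Algorithm 2.1 are bounded, then the penalty parameter is eventually constant, the multipliers are bounded, and the limit points are as described in Theorem 4.2.*

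*(b) If $f$ is quadratic, there is an algebraic hypersurface $\Sigma_2\supseteq\Sigma_1$, depending only on $q$ and $f$, with the following property. For every $b\notin\Sigma_2$, every bounded sequence generated by Algorithm 2.1 terminates at, or converges Q-quadratically to, a local least-violation solution.*

*Proof.* Apply Theorem 5.1 in the variables $(x,y)\in R^n\times R^m$ to the map $q(x)-y$, with

$$f_1=\tfrac12\|y\|^2,\qquad f_2=f(x).$$

We take $J=1$ for (a) and $J=2$ for (b). The map $x\mapsto(x,q(x)-b)$ is a diffeomorphism of $R^n$ onto $S_0$. It identifies $f_1$ with $v$ and $S_1$ with $S$.

Hence $v$ is Morse–Bott for $b$ outside a hypersurface, and in case (b) so is $f|_S$. The assertions follow from Theorems 4.1–4.3. □

Inequalities are covered because squared slack variables preserve the degree. Let $K$ be a product of copies of $\{0\}$ and of positive semidefinite cones, with the Frobenius norm. Cones of order one represent scalar inequalities. Consider

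$$\min\ f(x)\quad\text{s.t.}\quad b-q(x)\in K,\qquad\text{with violation}\quad V(x)=\tfrac12\operatorname{dist}(b-q(x),K)^2. \tag{5.4}$$

Let $z$ consist of one square matrix $Z$ for each semidefinite block. Let $s(z)$ equal $ZZ^T$ on that block and zero on the equality blocks.

**Corollary 5.1.** *Let $f$ and $q$ be quadratic, and apply Algorithm 2.1 to the constraints $q(x)+s(z)=b$. For almost every $b$, if the iterates $(x_k,z_k)$ are bounded, then the penalty parameter is eventually constant and the iterates terminate or converge Q-quadratically. The limit $x^*$ satisfies (2.2) with $V$ in place of $v$.*

*If one constraint in (5.4) is $\|x\|^2\le b_i$, the variant in Remark 4.1 needs no boundedness assumption.*

*Proof.* Theorem 5.2 gives convergence to a local solution $(x^*,z^*)$ of the slack problem. We transfer local optimality as in [6].

On each block, take a polar decomposition $Z^*=(Z^*Z^{*T})^{1/2}U$ with $U$ orthogonal. The maps $M\mapsto M^{1/2}U$ define a continuous right inverse $\zeta$ of $s$ on $K$, with $\zeta(s(z^*))=z^*$.

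Hence $s(z^*)$ is a local minimizer of the convex function $M\mapsto\|q(x^*)+M-b\|^2$ on $K$. It therefore equals the projection $\Pi_K(b-q(x^*))$. The function $z(x)=\zeta(\Pi_K(b-q(x)))$ is continuous, with $z(x^*)=z^*$ and $v(x,z(x))=V(x)$. This proves (2.2) for $V$.

If a ball constraint is present, a bound on $v(x,z)$ bounds first $x$ and then $z$. So Remark 4.1 applies. □

For polynomials of higher degree, one must also perturb intermediate results. Any polynomial problem can be evaluated by a recursion

$$y_i=u_i(x,y_1,\dots,y_{i-1})+b_i,\qquad i=1,\dots,N, \tag{5.5}$$

with quadratic $u_i$ and $b=0$, where $f$ and the components of $c$ are among the $y_i$.

**Corollary 5.2.** *For all $b\in R^N$ outside an algebraic hypersurface, the problem defined by (5.5) satisfies A2, and $f|_S$ is Morse–Bott. Theorems 4.2 and 4.3 therefore apply to it whenever the iterates are bounded.*

*Proof.* Apply Theorem 5.1 to the map with components $y_i-u_i$. Let $f_1$ be half the sum of squares of the constraint outputs, and let $f_2$ be the objective output. The set $S_0$ is a graph over the $x$-space, so we conclude as in Theorem 5.2. □

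## 6. Examples

The first example shows how the new function treats (1.1). The other two show that Theorem 5.2 extends neither to all right-hand sides nor to cubic constraints.

**Example 6.1.** In (1.1) with $b=-1$, we have $H=\operatorname{diag}(0,\,6x_2^2+2)$. For every $\sigma\ge1$,

$$\Phi_\sigma(x)=(x_1-1)^2+\frac{2x_2^3}{3x_2^2+1}+\frac\sigma2(x_2^2+1)^2.$$

The middle term has modulus at most $x_2^2/\sqrt3$. Hence $x^*=(1,0)^T$ is the unique global minimizer, already for $\sigma=1$. The classical AL function is not stationary at $x^*$ for any finite $\lambda$ and $\sigma$.

**Example 6.2.** Let $a(x)=(x_3-x_1^2,\ x_2^2-x_1x_3)^T$ and consider

$$\min\ x_1\qquad\text{s.t.}\quad a(x)=0.$$

The feasible set is the curve $\Gamma=\{(t^2,t^3,t^4):t\in R\}$, and the solution is the origin. Let $\Phi$ be any differentiable function that differs from $f$ by a constant on $\Gamma$. Then

$$\Phi(t^2,t^3,t^4)-\Phi(0)=t^2,$$

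so $\partial\Phi/\partial x_1(0)=1$. No such function is stationary at the solution. An exceptional set of right-hand sides is therefore unavoidable.

**Example 6.3.** With $a$ as above and $z\in R^2$, consider the cubic constraints

$$2z^Ta(x)-\|z\|^2=b_0,\qquad z-a(x)=b'\in R^2,$$

and the objective $x_1$. If $u=z-a(x)$, the first left-hand side equals $\|a(x)\|^2-\|u\|^2$. Since $\|a(x)\|^2$ takes every nonnegative value, the image of the constraint map is the closed set

$$\{(t,u):\ t+\|u\|^2\ge0\}.$$

Let $b=(b_0,b')$ lie in the open complement of this set. Its nearest points in the image lie on the boundary, which corresponds to $a(x)=0$. The set of least violation is therefore $\Gamma\times U^*$ for some nonempty $U^*\subset R^2$, and the solutions form $\{0\}\times U^*$.

As in Example 6.2, no differentiable function that differs from $f$ by a constant on the set of least violation is stationary at a solution. For cubic constraints this failure thus occupies an open set of right-hand sides.

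Among the five test problems of [20], the second, fourth and fifth satisfy both Morse–Bott conditions as they stand. The first and third violate A2, and are covered only after the perturbation of Corollary 5.2. Our results are in exact arithmetic, and they give no explicit bound on the final penalty parameter.
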